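# The Bias of Prior Diffusion on Gaussian Mixtures Is Nearly Independent of the Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian mixtures are the motivating non-log-concave example for the Langevin algorithm with prior diffusion (LAPD) in Huang et al. (2024). When the means have norm up to $R$, the log-Sobolev constant can be exponentially small in $R^2$, and the smoothness constant can be of order $R^2$. Existing bias bounds pay for both. We show that the algorithm itself does not. For every uniform mixture of $K$ standard Gaussians whose means span an affine space of dimension $r$, the stationary law of LAPD with step size $\eta$ has KL bias at most $\eta^2K^2(r\log(10KR/\eta))^{O(1)}$, whenever this quantity is at most one. No separation or general position is assumed, and the ambient dimension does not appear. A one-dimensional construction shows that the order $\eta^2K^2$ is optimal up to logarithms. The result covers step sizes far above the inverse smoothness constant. At such step sizes the transition rates between modes are wrong by a large factor, but we prove that this factor is the same in both directions, up to a relative error $\tilde O(\eta)$.

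## 1 Introduction

Unadjusted Langevin algorithms sample from a density $\pi\propto e^{-U}$ by discretizing a diffusion. Their stationary laws differ from $\pi$, and this bias determines how small the step size must be. For multimodal targets the bias is hard to control, because the mass of each mode is decided by very rare transitions.

Freund et al. (2022) split $U=f+g$ and alternate a gradient step on $f$ with the exact diffusion of the prior $g$. Huang et al. (2024) analyze this algorithm under a log-Sobolev inequality (LSI) with constant $\alpha_*$. If $(\nabla^2f)^2\preceq\mathbf H\preceq L_f^2I$, they bound the KL bias by $32\eta\operatorname{Tr}(\mathbf H)/\alpha_*$, under conditions that include $\eta=O(\alpha_*/L_f^2)$. Their example is

$$\pi=\frac1K\sum_{i=1}^K\mathcal N(\mu_i,I_d),\qquad |\mu_i|\le R,$$

for which $\operatorname{Tr}(\mathbf H)\le16K^4R^4$.

This guarantee is independent of $d$, but it deteriorates quickly with $R$. Two components at distance $2R$ already give $L_f=R^2$ and, for large $R$, $\alpha_*\le e^{-cR^2}$. Even an analysis free of $\alpha_*$ would face the condition $\eta L_f\le1$, which has a concrete meaning here. The score switches from one mode to the other across a layer of width $1/R$. Once $\eta R^2\gg1$, one noise increment is wider than this layer, and the chain stops approximating the diffusion exactly where transitions are decided. We therefore ask:

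> *At a fixed step size, does LAPD keep the correct mixture weights as the means move apart?*

It does, until the distances are exponentially large in a power of $1/\eta$. Our contributions are the following.

- We bound the KL bias by $\tilde O(\eta^2K^2)$ for every configuration of means, with polylogarithmic dependence on $R$ (Theorem 4.1). The admissible step size is also polylogarithmic in $R$.
- We construct mixtures on the line with KL bias $\tilde\Omega(\eta^2K^2)$ (Theorem 4.2). This determines the worst-case bias up to logarithms when the means span a space of bounded dimension.
- We prove that the probability fluxes across any widely separated partition of the components balance to relative error $\tilde O(\eta)$, whether or not the step resolves the layer (Lemma 4.5). The proof uses an approximate reflection symmetry of the discrete chain.

## 2 Related Work

**Bias under global assumptions.** Vempala and Wibisono (2019) bound the KL bias of the unadjusted Langevin algorithm (ULA) under LSI and smoothness. Mou et al. (2022) obtain second order in the step size with an additional derivative. Wasserstein bounds appear in Durmus and Eberle (2021) and Pedrotti and Whalley (2026). Dimension-free results following Freund et al. (2022) include Zhang et al. (2026) and Chen et al. (2026). These analyses rely on global smoothness together with convexity, contraction or isoperimetry.

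**Sampling from mixtures.** Ge et al. (2018) combine Langevin dynamics with tempering, and we borrow their idea of decomposing a Dirichlet form over the components. Cheng et al. (2023) prove conditional mixing, which does not control the weights. Koehler and Vuong (2023) and Koehler et al. (2024) obtain the weights from a data-based initialization. They control the discretization over a finite horizon, with a step size that decreases polynomially in the horizon and in $R$. Baldassari et al. (2026) study dimension-uniform discretizations of annealed dynamics on mixtures. We know of no earlier bound on the stationary bias for general mixtures that is informative when $\eta R^2\gg1$.

**Metastable chains.** For a $K$-state chain, a relative error $\epsilon$ in the transition rates changes the stationary law by $O(K\epsilon)$ (O'Cinneide, 1993; see also Thiede et al., 2014). This suggests the factor $K$, but it does not apply here, since the relative error in the rates is large. Our use of committors and fluxes comes from the potential-theoretic approach to metastability (Bovier et al., 2004; Betz and Le Roux, 2014). We also use truncation in the style of Stampacchia (1965) and a discrete form of the shift argument of Bismut (1984).

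## 3 Problem Setup and Preliminaries

**Problem setup.** The target is the mixture $\pi$ above. Means may be repeated. We assume:

- **[A1]** $K\ge2$ and $|\mu_i|\le R$, where $R\ge1$.
- **[A2]** The means lie in an affine subspace of dimension $r$, where $1\le r\le K$.

The second condition only defines $r$ and is no restriction.

**Langevin algorithm with prior diffusion.** Let $p_i(x)$ be the posterior probability of component $i$ at $x$, and let $m(x)=\sum_ip_i(x)\mu_i$. For the prior $g(x)=|x|^2/2$ we have $\nabla f=-m$. One iteration takes a gradient step of length $\tilde\eta=e^\eta-1$ and then runs the Ornstein–Uhlenbeck (OU) process for time $\eta\le1$. Thus

$$X_{k+1}=aX_k+h\,m(X_k)+\sigma\xi_k,\qquad a=e^{-\eta},\quad h=1-a,\quad\sigma^2=1-a^2,\tag{1}$$

with independent standard Gaussian vectors $\xi_k$. Call this kernel $P$. Since $m$ is bounded and $a<1$, the chain is positive Harris recurrent, with a unique stationary law $\nu$.

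The update commutes with translations and is exact in the directions orthogonal to the subspace in [A2]. Hence $\nu$ and $\pi$ have the same Gaussian factor in those directions, and we work in $\mathbb R^r$ from now on.

**Notation.** Put

$$\Lambda=r\log(10KR/\eta).$$

The letters $c,C$ denote positive absolute constants. Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean $|X|\le\Lambda^CY$. The symbol $\mathsf o$ denotes a quantity of absolute value at most $e^{-c\Lambda^2}$.

Throughout, $\eta\le\Lambda^{-C_*}$, where the absolute constant $C_*$ is chosen last. Consequently $\Lambda$ exceeds any given constant, $\tilde O(\sqrt\eta)$ is small, and $e^{C\Lambda}\mathsf o=\mathsf o$.

We normalize Lebesgue measure so that $\int e^{-|x|^2/2}dx=1$, and identify measures with their densities. Write

$$\pi_i=K^{-1}e^{-|x-\mu_i|^2/2},\qquad\pi=\sum_i\pi_i=e^{-U},\qquad\lambda_i=-\log p_i,\qquad V=\sum_ip_i|\mu_i-m|^2.$$

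A *submixture* is a sum $\pi_I=\sum_{i\in I}\pi_i$, not renormalized. It has its own $U_I$, $m_I$, $P_I$ and so on, with $K$ and $\Lambda$ unchanged. The identities below, and Lemmas 4.3, 4.4 and A.1, hold for every submixture. We call a mixture *separated* if distinct means are at least $\eta^{-1/4}$ apart. This notion is used only for the lower bound.

**Basic identities.** We have $\sum_ip_i\lambda_i\le\log K$ and $\sum_ip_i\lambda_i^k\le C_k\log^kK$. The definition of $p_i$ and averaging over $i$ give

$$\tfrac12|x-\mu_i|^2=U+\lambda_i-\log K,\qquad2U-2\log K\le|x-m|^2+V\le2U,\tag{2}$$

$$\langle\mu_i-m,x-m\rangle=\tfrac12\big(|\mu_i-m|^2-V\big)-\lambda_i+\sum_jp_j\lambda_j.\tag{3}$$

Since $\nabla U=x-m$, the function $\sqrt{2U}$ is 1-Lipschitz. Also $\int e^{-\kappa U}\le K\kappa^{-r/2}$. Derivatives of $m$ are posterior cumulants, so $\|\nabla^km\|\le C_k\min(R^2,U+\Lambda)^{(k+1)/2}$ for $k\ge1$.

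Let $B=B(x,y)=\mathrm{KL}(p(x)\|p(y))$. With $m=m(x)$,

$$\log\frac{p_i(y)}{p_i(x)}=\langle\mu_i-m,y-x\rangle-B,\qquad U(y)-U(x)=\tfrac12|y-m|^2-\tfrac12|x-m|^2-B.\tag{4}$$

Reversibility of the OU kernel centered at $m$ then yields

$$\pi(x)P(x,y)=\pi(y)\,\sigma^{-r}e^{-B-|\xi(x,y)|^2/2},\qquad\xi(x,y)=\frac{x-ay-hm(x)}{\sigma}.\tag{5}$$

Finally, $h|m|/\sigma\le R$ implies $|\xi(x,y)|^2\ge|x-ay|^2/(\sigma^2(1+R^2))-1$, so

$$\int\sigma^{-r}e^{-|\xi(x,y)|^2/4}\,dx\le e^\Lambda.\tag{6}$$

**Main difficulties.** Transitions across a gap of length $D$ have probability roughly $e^{-D^2/8}$, so all errors must be measured relative to that scale. The one-step error is not relatively small in the switching layer. Moreover, many distant components can be active at the same point, and we must show that transitions avoid such junctions.

## 4 Theoretical Results

**KL bias with a fixed step size.**

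**Theorem 4.1.** *There is an absolute constant $C_*$ with the following property. Under [A1]–[A2], if $\eta K\Lambda^{C_*}\le1$, then*

$$\mathrm{KL}(\nu\|\pi)\le\big(\eta K\Lambda^{C_*}\big)^2.$$

Since $r\le K$, a step size $\sqrt\epsilon/\mathrm{poly}(K,\log(R/\epsilon))$ gives KL bias at most $\epsilon$ for every mixture.

**Optimality in the step size and the number of components.**

**Theorem 4.2.** *For every sufficiently small $\eta$ and every positive multiple $K\le1/\eta$ of three, there is a mixture with $r=1$ and $R=\eta^{-3}$ such that*

$$\mathrm{TV}(\nu,\pi)\ge\frac{c\,\eta K}{\log^{10}(1/\eta)},\qquad\mathrm{KL}(\nu\|\pi)\ge\frac{c\,\eta^2K^2}{\log^{20}(1/\eta)}.$$

| Reference | Step size restriction | Guarantee |
|---|---|---|
| Vempala and Wibisono (2019), ULA | $O(\alpha_*/L_f^2)$ | KL bias $O(\eta dL_f^2/\alpha_*)$ |
| Huang et al. (2024) | $O(\alpha_*/L_f^2)$ | KL bias $O(\eta K^4R^4/\alpha_*)$ |
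| Koehler et al. (2024), ULA | $O(1/(dR^4T))$ | accuracy at time $T$, started from data |
| Theorem 4.1 | $1/(K\Lambda^{C_*})$ | KL bias $\tilde O(\eta^2K^2)$ |

*Table 1. Guarantees for mixtures with large $R$. In the worst case $L_f\asymp R^2$ and $1/\alpha_*\ge e^{cR^2}$.*

### 4.1 Proof sketch

**The one-step residual.** Let $\mathcal R=\pi P-\pi$ and $I_t(y)=\{i:\lambda_i(y)\le t\}$. Call $y$ *$(t,L)$-regular* if the means indexed by $I_t(y)$ have diameter at most $L$. The residual is of second order at regular points, however far they are from the means.

**Lemma 4.3.** *Everywhere, $|\mathcal R|\le e^\Lambda\pi$. Suppose $\Lambda^2/128\le t\lesssim1$ and $1\le L\lesssim1$. At $(t,L)$-regular points, $|\mathcal R|\lesssim\eta^2\pi$. If the mixture is separated, then $\mathcal R=\mathsf o\,\pi$ at those points.*

**The cost of climbing.** The next lemma shows that the chain pays essentially the Boltzmann price to climb, and pays more if it starts at a junction.

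**Lemma 4.4.** *There are absolute constants $A\ge1$ and $0<\theta\le1/256$ such that the following holds. Put $H_0=8A\Lambda$, $t_0=\Lambda^2/32$, and*

$$\Phi=e^U\int_0^{1/4}\kappa^{Ar-1}e^{-\kappa U}d\kappa,\qquad\chi=\min\Big\{t_0,\min_{|\mu_i-\mu_j|>\Lambda}(\lambda_i+\lambda_j)\Big\},\qquad\bar\Phi=(e^{\theta\chi}+e^{4\Lambda})\Phi.$$

*Each $\Psi\in\{e^{3U/4},\Phi,\bar\Phi\}$ satisfies $P\Psi\le(1-\eta/2)\Psi$ on $\{U\ge H_0/2\}$. The first two satisfy $P\Psi\le2\Psi$ everywhere.*

**Balance across a partition.** Split the components into two nonempty groups, with submixtures $\pi_-$ and $\pi_+$. Let $D$ be the least distance between means in different groups. Define

$$W=\int\min(\pi_-,\pi_+),\qquad\mathcal C_\pm=\{U_\pm\le H_0\},\qquad\beta=hD^2,\qquad b=\min(\beta,1).$$

Let $q(x)$ be the probability that the chain started at $x$ is in $\mathcal C_+$ before it is in $\mathcal C_-$. The two fluxes are

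$$F_-=\int_{\mathcal C_-}Pq\,d\pi,\qquad F_+=\int_{\mathcal C_+}P(1-q)\,d\pi.$$

**Lemma 4.5.** *There is an absolute constant $C_1$ such that, if $D\ge\Lambda^{C_1}$, then*

$$cbW\le F_\pm\le CbW,\qquad F_-/F_+=1+\tilde O(\eta).$$

*Moreover, $Pq\le e^{C\Lambda}W$ on $\mathcal C_-$ and $P(1-q)\le e^{C\Lambda}W$ on $\mathcal C_+$.*

This is the main step. The log-odds $\log(\pi_+/\pi_-)$ evolve like a symmetric one-dimensional chain, up to an asymmetry of order $D^{-2}$. The relative discretization error in the layer is $O(b)$. Only the product of the two affects the balance, and $bD^{-2}\le\eta$.

**From balance to bias.** Let $w=\log(\nu/\pi)$, and let $c_i$ be a median of $w$ under $\mathcal N(\mu_i,I)$. Set $H=\Lambda^{2C_1+1}$ and

$$M(t)=\sum_{c_i<t}\pi_i(w>t)+\sum_{c_i>t}\pi_i(w\le t).$$

**Lemma 4.6.** *There is $\varepsilon\lesssim\eta$ such that $M(t)\le e^{-H}$ whenever $t$ is at distance at least $\varepsilon$ from every $c_i$. For separated mixtures one can take $\varepsilon=\eta^9$.*

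A gap between consecutive medians would therefore produce a widely separated partition. Stationarity would force its fluxes to be unbalanced, contradicting Lemma 4.5. Hence all $K$ medians lie within $\tilde O(\eta K)$ of one another.

### 4.2 Discussion on specific examples

**Distant modes.** For fixed $K$, Theorem 4.1 allows $R=\exp(\eta^{-c})$. By Lemma 4.5, the flux per unit time across a gap is of order $\min(D^2,1/\eta)W$. When $\eta D^2\gg1$, it falls short of its small-step value by a factor of order $\eta D^2$. The stationary law is accurate nonetheless.

**Accurate initializations.** The theorem does not make mixing from a cold start fast. It does show that accuracy, once reached, is kept. If $\rho_k$ is the law of $X_k$, contraction of total variation gives

$$\sup_k\mathrm{TV}(\rho_k,\pi)\le\mathrm{TV}(\rho_0,\pi)+2\,\mathrm{TV}(\nu,\pi)=\mathrm{TV}(\rho_0,\pi)+\tilde O(\eta K).$$

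**The role of the prior.** ULA has stationary variance $(1-\eta/2)^{-1}$ in each direction orthogonal to the means. Its KL bias is therefore at least $c\eta^2(d-r)$, and Theorem 4.1 fails for it.

## 5 Conclusions and Future Work

On Gaussian mixtures, the bias of LAPD is governed by the number of components, and it depends on their separation at most polylogarithmically. Our bounds match up to logarithms for bounded $r$. We have not optimized $C_*$, and we do not know whether the polynomial dependence on $r$ or the logarithmic dependence on $R$ is necessary. The proof uses the common covariance throughout, so unequal covariances would need a different argument.

## Appendix A. Proofs of Lemmas 4.3 and 4.4

We first describe the likely predecessors of a regular point.

**Lemma A.1.** *Let $y$ be $(t,L)$-regular, where $t\ge40\Lambda$, $L\ge1$ and $hL^2\le1$. Let $i$ maximize $p_i(y)$.*

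1. *Suppose $x=ay+hz+\sigma\zeta$ with $|\zeta|^2\le t/16$. If $j\notin I_t(y)$ and $|z-\mu_i|\le2L+|\mu_j-\mu_i|/4$, then $\lambda_j(x)>t/2$.*
2. *If $B(x,y)+|\xi(x,y)|^2\le t/16$, then $I_{t/2}(x)\subset I_t(y)$.*

*Proof.* Put $\Delta=|\mu_j-\mu_i|$. The function $\log(p_j/p_i)$ is affine, and its value at $z$ is $\langle\mu_j-\mu_i,z-\mu_i\rangle-\Delta^2/2$. Its value at $x$ is therefore at most

$$a(\log K-t)+h(2L\Delta-\Delta^2/4)+\sigma\Delta|\zeta|\le a(\log K-t)+8hL^2+4|\zeta|^2<-t/2.$$

This proves part 1.

For part 2, the inequality $B\ge t\sum_{j\notin I_t(y)}p_j(x)-\log K$ shows that this sum is at most $1/8$. If $I_{t/2}(x)\setminus I_t(y)$ is nonempty, choose $j$ in it with $\Delta$ maximal. Then

$$|m(x)-\mu_i|\le L+\Delta/8+2RKe^{-t/2}\le2L+\Delta/4.$$

Part 1 with $z=m(x)$ gives a contradiction. ∎

### A.1 Proof of Lemma 4.3

By (5),

$$\frac{\pi P(y)}{\pi(y)}=\int\sigma^{-r}e^{-B-|\xi(x,y)|^2/2}dx,$$

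so (6) gives the first claim. Now let $y$ be regular. Put $I=I_t(y)$ and $z=m_I(y)$, and substitute $x=ay+hz+\sigma\zeta$.

If $B+|\xi(x,y)|^2\le t/64$, Lemma A.1(2) gives $|m(x)-z|\le L+1$, and hence $|\zeta|^2\le t/16$. By (6), the region $|\zeta|^2>t/16$ therefore contributes at most $e^{\Lambda-t/256}=\mathsf o$.

On the ball $|\zeta|^2\le t/16$, Lemma A.1(1) gives $p_j(x)\le e^{-t/2}$ for $j\notin I$. The affine identity used there also gives $\lambda_j(y)\le2\lambda_j(x)+C(R^2+t)$. Replacing $m$ and $B$ by $m_I$ and $B_I$ thus changes the integral by $\mathsf o$. What remains is the standard Gaussian integral of $e^\Xi$ over the ball, where

$$\Xi=-B_I+\frac h\sigma\langle\zeta,\delta\rangle-\frac{h^2}{2\sigma^2}|\delta|^2,\qquad\delta=m_I(x)-m_I(y).$$

In the separated case all means in $I$ coincide, so $\Xi=0$ and we are done.

In general, the $I$-posterior at $x$ is the $I$-posterior at $y$ tilted by the exponents

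$$\sigma\langle\mu_j-z,\zeta\rangle-h\langle\mu_j-z,y-z\rangle.$$

Both inner products are $\tilde O(1)$, the second by (3). Regard $h=1-\sqrt{1-\sigma^2}$ as a function of $\sigma$. Then $\Xi(\sigma,\zeta)$ is smooth, and its first four $\sigma$-derivatives are $\tilde O(1)$, since they are built from cumulants of $\tilde O(1)$ variables.

Let $\Sigma=\nabla m_I(y)$. We have $B_I=\frac12\sigma^2\zeta^\top\Sigma\zeta+\tilde O(\sigma^3)$ and $\delta=\sigma\Sigma\zeta+\tilde O(\sigma^2)$. The terms of $\Xi$ of order at most two therefore vanish. Since $\Xi(-\sigma,-\zeta)=\Xi(\sigma,\zeta)$, the third-order term is odd in $\zeta$ and integrates to zero. The integral is $1+\tilde O(\sigma^4)$. ∎

### A.2 Proof of Lemma 4.4

By (5), for $\psi\ge0$,

$$\pi(x)P(\psi/\pi)(x)=e^{\eta r}\,\mathbb E\big[e^{-B(x,Y)}\psi(Y)\big],\qquad Y=x+\tilde\eta(x-m)+\sigma\xi/a.$$

Define $\mathcal K=\sum_{k,l}p_kp_l\min(\eta^{-1},|\mu_k-\mu_l|^2)$ and $t_k=\log(p_k(Y)/p_k(x))$. Then

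$$B=\sum_kp_k(e^{t_k}-1-t_k)\ge c\sum_{k,l}p_kp_l\min\big(1,(t_k-t_l)^2\big).$$

Each $t_k-t_l$ is Gaussian with variance at least $\eta|\mu_k-\mu_l|^2$. Hence $\mathbb Ee^{-B/2}\le e^{-c\eta\mathcal K}$, and this remains true after any shift of the mean of $Y$.

Take $\psi=e^{-\kappa U}(p_ip_j)^{-\vartheta}$ with $0<\kappa\le1/4$ and $0\le\vartheta\le1/256$. By (4),

$$\log\frac{\psi(Y)}{\psi(x)}\le-\langle z,Y-x\rangle+\frac B2,\qquad z=\kappa(x-m)+\vartheta(\mu_i+\mu_j-2m).$$

Absorb the linear term into a shift of the Gaussian. This produces the factor $\exp(-\tilde\eta\langle z,x-m\rangle+\sigma^2|z|^2/(2a^2))$. Using (3) and $\sigma^2/(2a^2)\le1.1\tilde\eta$, we obtain an absolute $c_0>0$ such that

$$\frac1{\tilde\eta}\log\frac{P(\psi/\pi)}{\psi/\pi}\le r-c_0\big(\kappa|x-m|^2+\mathcal K\big)+\vartheta\Big(V+\lambda_i+\lambda_j-\frac{|\mu_i-\mu_j|^2}8\Big).\tag{7}$$

Next, for $U\ge4\Lambda$,

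$$\kappa|x-m|^2+\mathcal K/2\ge c\min(\kappa U,\eta^{-1}).\tag{8}$$

Indeed, if $|x-m|^2\le U/2$, then $V\ge U$ by (2). Under $p\otimes p$, the variable $|\mu_k-\mu_l|^2$ has mean $2V$ and second moment at most $CU^2$. By the Paley–Zygmund inequality it exceeds $U$ with probability at least $c$.

**The first two functions.** Take $\vartheta=0$. Then (7) gives $P\Psi\le2\Psi$ everywhere. The choice $\kappa=1/4$ gives the drift bound for $e^{3U/4}$.

For $\Phi$, average over $\kappa$. At a fixed $x$, the variable $\kappa U$ has the Gamma$(Ar)$ law conditioned on $[0,U/4]$. If $U\ge4A\Lambda$ and $A$ is large, it exceeds $Ar/2$ with probability at least $1/2$. Even with $r+1$ in place of $r$ in (7), the averaged factor is then at most

$$e^{3\eta r}\,\frac{1+e^{-c\eta Ar}}2\le e^{-\eta}.$$

**The third function.** Set $\theta=\min(c_0/2,1/256)$. It suffices to prove

$$P(e^{\theta\chi}\Phi)\le e^{-\eta}e^{\theta\chi}\Phi+e^\Lambda\Phi\qquad\text{on }\{U\ge H_0/2\}.$$

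If $\chi(x)=t_0$, this follows from the bound for $\Phi$.

If $4\Lambda\le\chi(x)<t_0$, apply (7) with $\vartheta=\theta$ and the minimizing pair. Pairs at distance greater than $\Lambda$ contribute at most one to $V$, so $V\le\mathcal K+1$. Also $\lambda_i+\lambda_j\le|\mu_i-\mu_j|^2/8$. Now (8) and the same averaging apply.

If $\chi(x)<4\Lambda$, note that $Y$ is $(t,\Lambda)$-regular for every $t<\chi(Y)/2$. Lemma A.1(2) therefore forces $\chi(Y)\le80\Lambda+32(B+|\xi|^2)$. By (4) and Cauchy–Schwarz,

$$e^{\eta r}\,\mathbb Ee^{-B-\kappa(U(Y)-U(x))+\theta\chi(Y)}\le e^{\Lambda/2}\big(\mathbb Ee^{-2\kappa\langle x-m,Y-x\rangle}\big)^{1/2}\big(\mathbb Ee^{|\xi|^2/4}\big)^{1/2}\le e^\Lambda.$$

Integrating over $\kappa$ completes the proof. ∎

## Appendix B. Proof of Lemma 4.5

The exponents hidden in this appendix do not depend on $C_1$. We choose $C_1$ so large that every $\tilde O(1/D)$ term is small.

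### B.1 Geometry of a partition

Define

$$\ell=\log\frac{\pi_+}{\pi_-},\qquad E=U_-+U_+-\frac{D^2}4,\qquad v=\nabla\ell=m_+-m_-,\qquad\bar m=\frac{m_-+m_+}2.$$

Put $p_\pm=\pi_\pm/\pi$ and $\omega=\sqrt{\pi_-\pi_+}=e^{-D^2/8-E/2}$. For $k$ in the minus group and $j$ in the plus group, (2) and the parallelogram law give

$$|2x-\mu_k-\mu_j|^2\le4(E+\lambda_k^-+\lambda_j^+-2\log K).\tag{9}$$

Average over $k$ and $j$, or choose the most likely $j$. This gives, respectively,

$$4|x-\bar m|^2+V_-+V_+\le4E,\qquad|\mu_k-\mu_l|\le2\sqrt{E+\lambda_k^-}+2\sqrt{E+\lambda_l^-}.\tag{10}$$

As $\nabla E=2(x-\bar m)$, the function $\sqrt E$ is 1-Lipschitz. By (2), $|x-m_\pm|^2=2U_\pm+O(E+\Lambda)$. Taking the sum and the difference,

$$|v|^2=D^2+O(E+\Lambda),\qquad\langle v,x-\bar m\rangle=\ell+O(E+\Lambda).\tag{11}$$

A closest pair of means gives $W\ge e^{-D^2/8-C\Lambda}$, for every $D$. Also $\int e^{-E/4}\le e^{C\Lambda}$ by (9). For $Z=\{E\le\Lambda^2,\ |\ell|\le\Lambda^2\}$ we deduce

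$$\int_{Z^c}\min(\pi_-,\pi_+)(1+E+|\ell|)=\mathsf oW.\tag{12}$$

Since $E\ge0$, the sets $\mathcal C_\pm$ are disjoint, and $\pi_\mp(\mathcal C_\pm)\le e^{2H_0-D^2/4}=\mathsf oW$.

### B.2 Reduction to the layer

In this subsection $\Phi,\bar\Phi,\chi$ and $\mathcal R$ refer to the submixture $\pi_-$. Put

$$\phi=(P-P_-)q,\qquad\tilde\phi=\mathbf 1_{\mathcal C_-^c}(I-P_-)q=\mathbf 1_{\mathcal C_-^c}\phi+\mathbf 1_{\mathcal C_+}(1-Pq).$$

Comparing two Gaussians gives $|\phi|\le2Rp_+$. Hence both $|\phi|$ and $|\tilde\phi|$ are at most

$$3R\sqrt{\pi_+/\pi_-}=3R\,e^{U_--D^2/8-E/2}.$$

We have $\Phi\ge e^{U_-}(C(U_-+1))^{-Ar}$ and $U_-\le R^2+E$, so $e^{U_--E/4}\le e^{C\Lambda}\Phi$. If $\chi<t_0$, then (10) gives $\Lambda^2\le16(E+t_0)$, that is, $E\ge t_0$. Thus $e^{-E/4}\le e^{\theta(\chi-t_0)}$ everywhere, and

$$|\tilde\phi|\le e^{C\Lambda-D^2/8-\theta t_0}\bar\Phi.$$

Let $\hat P=\mathbf 1_{\mathcal C_-^c}P_-$ and $u_k=\hat P^k|\tilde\phi|$. Lemma 4.4 gives $q=\sum_{k\ge0}\hat P^k\tilde\phi$ and

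$$u_k\le(1-\eta/2)^k\,e^{C\Lambda-D^2/8}\,e^{\theta(\chi-t_0)}\Phi.\tag{13}$$

In particular,

$$q\le e^{C\Lambda-D^2/8}\Phi\le e^{C\Lambda-D^2/8+U_-}=e^{C\Lambda+(E+\ell)/2}.\tag{14}$$

On $\mathcal C_-$ it follows that $Pq=P_-q+\phi\le e^{C\Lambda}W$. With the symmetric argument for $1-q$, this proves the last assertion of Lemma 4.5.

Points with $\chi>t_0/2$ are $(t_0/4,\Lambda)$-regular. At all other points we use (13), the crude bound in Lemma 4.3, and $\pi_-(\Phi)\le K$. This gives

$$\int u\,|\mathcal R|\le\tilde O(\eta^2)\,\pi_-(u)+\mathsf oW\qquad\text{for }u=u_k\text{ and for }u=q.$$

Since $\pi_-(u_{k+1})\le\pi_-(u_k)+\mathcal R(u_k)$, we get $\pi_-(u_k)\le2\pi_-(|\phi|)+\mathsf oW$ for $k\le\Lambda^2/\eta$. The later terms sum to $\mathsf oW$ by (13). Therefore $|\mathcal R(q)|\le\tilde O(\eta)\pi_-(|\phi|)+\mathsf oW$.

Finally, $\mathcal R(q)=\pi_-(\mathbf 1_{\mathcal C_-}P_-q)-\pi_-(\tilde\phi)$. Rearranging,

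$$F_-=\pi_-(\phi)+\tilde O(\eta)\,\pi_-(|\phi|)+\mathsf oW.\tag{15}$$

For separated mixtures the middle term is absent. By (12), both integrals may be restricted to $Z$. The same formula holds for $F_+$, with $\pi_+$ and $-(P-P_+)q$.

### B.3 The committor in the layer

Put $s=\sigma D$, so that $\beta\le s^2\le2\beta$. Let $Q(l)$ be the probability that the symmetric chain

$$l_{k+1}=l_k+\tfrac\beta2\tanh(l_k/2)+s\zeta_k,\qquad l_0=l,$$

tends to $+\infty$, where the $\zeta_k$ are independent standard Gaussians. Let $\bar Q(l)=\mathbb EQ(l+s\zeta)$. The properties of these functions are collected in Lemma D.2.

For $\tau\in[-1,1]$, set

$$Y_\tau=ax+h(\bar m+\tau v/2)+\sigma\xi.$$

The values $\tau=\pm1$ give a step of $P_\pm$. The value $\tau_x=\tanh(\ell/2)=p_+-p_-$ gives a step of $P$. Let $Z^*=\{E\le2\Lambda^3,\ |\ell|\le\Lambda^4\}$, which is disjoint from $\mathcal C_\pm$.

**Step 1: one transition.** Let $x\in Z^*$ and $|\xi|\le\Lambda^2$, and put $\zeta=\langle v,\xi\rangle/|v|$. By (4),

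$$\ell(Y_\tau)-\ell(x)=\langle v,Y_\tau-x\rangle+B_+-B_-.$$

Here $B_-=\log\sum_kp_k^-e^{z_k}$ with $z_k=\langle\mu_k-m_-,Y_\tau-x\rangle$. We have

$$Y_\tau-x=h(1+\tau)(\bar m-x)+h\tau(x-m_-)+\sigma\xi,$$

so (3) and (10) give $|z_k|\lesssim\sqrt\eta(1+\lambda_k^-)$. Since $\sum_kp_k^-z_k=0$, it follows that $B_-\le\sum_kp_k^-z_k^2e^{|z_k|}\lesssim\eta$. The same holds for $B_+$. By (11),

$$\ell(Y_\tau)=\ell+\beta\tau/2+\sigma|v|\zeta+\tilde O(\eta),\qquad\sigma|v|=s\big(1+\tilde O(D^{-2})\big).\tag{16}$$

Thus either $\beta|\tau|\le4|\ell(Y_\tau)|$ or $\beta|\tau|\lesssim1+s$. Since $|Y_\tau-x|\le h|\tau|D+\tilde O(\sqrt\eta)$, in both cases

$$|Y_\tau-x|^2\le\tilde O(\eta+D^{-2})+C\eta|\ell(Y_\tau)|.\tag{17}$$

If $|\ell(Y_\tau)|>\Lambda^4$, this implies $E(Y_\tau)\le|\ell(Y_\tau)|/2$. Then (14), its counterpart for $1-q$, and Lemma D.2 show that

$$q(Y_\tau)\text{ and }Q(\ell(Y_\tau))\text{ are within }e^{-c\Lambda^4}\text{ of }\mathbf 1\{\ell(Y_\tau)>0\}.\tag{18}$$

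The event $|\xi|>\Lambda^2$ has probability at most $e^{-c\Lambda^4}$. So (16) also gives

$$\mathbb EQ(\ell(Y_\tau))=\bar Q(\ell+\beta\tau/2)+\tilde O(\eta).\tag{19}$$

For $\beta\le1$, use the bounds on $Q'$ and $Q''$, noting that the two variances differ by $\tilde O(\eta)$. For $\beta>1$, use monotonicity of $Q$ and the total variation distance between Gaussians, noting that $D^{-2}\le\eta$.

**Step 2: a uniform comparison.** Let $u=q-Q\circ\ell$. By (19), $(I-P)u=\tilde O(\eta)$ on $Z^*$. We claim that

$$|u|\lesssim\eta/b\qquad\text{on }Z'=\{E\le\Lambda^3,\ |\ell|\le\Lambda^4\}.\tag{20}$$

Start the chain in $Z'$. Put $n_0=\lceil\Lambda^9/s^2\rceil$ and $n_1=\lceil\Lambda^2\rceil n_0\lesssim1/b$. Except with probability $\mathsf o$, the first $n_1$ noise vectors have norm at most $\Lambda^2$, and their partial sums have norm at most $\Lambda^2\sqrt{n_1}$.

On this event, up to time $n_1$, the chain stays within distance one of its starting point for as long as $|\ell|\le\Lambda^4$. For $\beta\le1$ the displacement is at most $n_1hD+\sigma\Lambda^2\sqrt{n_1}\lesssim1/D$. For $\beta>1$, use (17) and $n_1\lesssim1$. By induction, the chain can leave $Z^*$ only through $|\ell|>\Lambda^4$.

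Inside $Z^*$, (16) gives

$$|\ell(X_{k+1})|\ge|\ell(X_k)|+\sigma|v(X_k)|\zeta_k'-\tilde O(\eta),$$

where the $\zeta'_k$ are independent standard Gaussians. After the exit time, replace the coefficient $\sigma|v|$ by $s$. Over a block of $n_0$ steps, the resulting martingale differs from $s\sum\zeta_k'$ by $\tilde O(D^{-2})s\sqrt{n_0}$ in conditional $L^2$ norm. It therefore increases by at least $s\sqrt{n_0}/2>\Lambda^4+1$ with conditional probability at least $1/10$. Hence the chain exits by time $n_1$, except with probability $\mathsf o$. Optional stopping and (18) prove (20).

**Step 3: differences in $\tau$.** Fix $x\in Z$, and put $\delta(\tau)=\mathbb Eq(Y_\tau)-\bar Q(\ell+\beta\tau/2)$. We claim that

$$|\delta(\tau_x)-\delta(\mp1)|\lesssim\eta p_\pm,\qquad|\delta(\tau_x)-p_-\delta(-1)-p_+\delta(1)|\lesssim\eta b\,p_-p_+.\tag{21}$$

By (17), (18) and (20), we have $\|u(Y_\tau)\|_{L^2}\lesssim\eta/b$.

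Suppose first that $\beta>\Lambda^{10}$. Then $|\delta|\lesssim\eta$ by (19), which settles the case $|\ell|\le1$. If $\ell<-1$, then (16) gives $\ell(Y_\tau)\le-\beta/5$ for $\tau\in\{-1,\tau_x\}$ and $|\xi|\le\Lambda^2$. By (18) and Lemma D.2, both $|\delta(-1)|$ and $|\delta(\tau_x)|$ are at most $e^{-c\Lambda^4}\le\eta p_+$. This gives (21). The case $\ell>1$ is symmetric.

Now suppose that $\beta\le\Lambda^{10}$. It suffices to show $|\delta'|\lesssim\eta$ and $|\delta''|\lesssim\eta\beta$. We treat the two parts of $q=Q\circ\ell+u$ separately.

*The part $Q\circ\ell$.* On $|\xi|\le\Lambda^2$ we have $|Y_\tau-x|\lesssim1/D$. By (10), $\|\nabla^2\ell\|\le V_-+V_+\lesssim1$ near $x$. Consequently

$$\partial_\tau\ell(Y_\tau)=\beta/2+\tilde O(\eta),\qquad\partial_\tau^2\ell(Y_\tau)=\tilde O(\eta\beta),$$

and (16) gives $\ell(Y_\tau)=\ell+\beta\tau/2+s\zeta+\tilde O(\eta/\sqrt\beta)$. The first three derivatives of $Q$ are $\tilde O(1)$. The chain rule now gives both bounds for $\mathbb EQ(\ell(Y_\tau))-\bar Q(\ell+\beta\tau/2)$. The event $|\xi|>\Lambda^2$ contributes $\mathsf o$, since $\nabla\ell$ and $\nabla^2\ell$ are bounded by $CR^2$ everywhere.

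*The part $u$.* If $\beta>1$, differentiate the Gaussian density of $Y_\tau$ and use $\|u(Y_\tau)\|_{L^2}\lesssim\eta$. If $\beta\le1$, run (1) from $X_1=Y_\tau$, put $n=\lceil1/\beta\rceil$, and write

$$\mathbb Eu(X_1)=\mathbb Eu(X_n)+\sum_{k=1}^{n-1}\mathbb E[(I-P)u(X_k)].$$

Except with probability $e^{-c\Lambda^4}$, these iterates stay within $C\Lambda^2/D$ of $x$. They then lie in $Z'$, where $U\le D^2$. The bounds on $\nabla^jm$ in Section 3 show that Lemma D.1 applies with $M=D$. For $j=1,2$ it gives

$$|\partial_\tau^j\mathbb Eu(Y_\tau)|\lesssim(hD)^j\Big(D^{j-2}+\eta\sum_{k=1}^{n}(k\eta)^{-j/2}\Big).$$

The right side is $\tilde O(\eta)$ for $j=1$ and $\tilde O(\eta\beta)$ for $j=2$. This proves (21).

### B.4 Integration over the layer

For continuous $\psi$ with $|\psi(l)|\le e^{-|l|/2}$, we claim that

$$\int\omega\,\psi(\ell)\,dx=W\Big(\frac14\int_{\mathbb R}\psi(l)\,dl+\tilde O(D^{-2})\Big),\tag{22}$$

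where $dl$ is ordinary Lebesgue measure. The formula is exact for $\psi(l)=e^{-|l|/2}$, so we may assume $\int\psi=0$. Then $\psi$ has a primitive $\psi_1$ with $|\psi_1(l)|\le Ce^{-|l|/2}$. Integration by parts gives

$$\int\omega\,\psi(\ell)|v|^2=\int\omega\,\psi_1(\ell)\big(\langle v,x-\bar m\rangle-V_++V_-\big).$$

By (10)–(12), the right side is $\tilde O(W)$. Replacing $|v|^2$ by $D^2$ on the left also costs $\tilde O(W)$. This proves (22).

Let $\Theta(l)=e^{-l/2}(Q(l)-\bar Q(l-\beta/2))$. On $Z$, (21) and the symmetry of $Q$ give

$$\pi_-\,(P-P_-)q=\omega\big[\Theta(\ell)+\tilde O(\eta)e^{-|\ell|/2}\big],$$

$$\pi_-\,(P-P_-)q+\pi_+\,(P-P_+)q=\omega\big[\Theta(\ell)-\Theta(-\ell)+\tilde O(\eta b)e^{-|\ell|/2}\big].$$

We combine these pointwise identities with (12), (15), (22) and Lemma D.2. Note that $\eta/b\le C(\eta+D^{-2})$.

The first identity yields $\pi_-(|\phi|)\le CbW$ and $cbW\le F_-\le CbW$. The same holds on the plus side. In the second identity, $\Theta(l)-\Theta(-l)$ is odd and bounded by $Cb^2e^{-|l|/2}$. Hence

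$$|F_--F_+|\lesssim(b^2D^{-2}+\eta b)W\le2\eta bW.\qquad∎$$

## Appendix C. Bias of the Stationary Law

### C.1 Proof of Lemma 4.6

**The residual of a set.** For any partition, possibly with one group empty, and any measurable set $S$, we claim that

$$|\mathcal R(S)|\le\tilde O(\eta^2)\big(\pi_-(S)+\pi_+(S^c)\big)+e^{-cH^2}.\tag{23}$$

Points with $U\le H^2$ are $(\Lambda^2,CH)$-regular by (2), and $\pi(U>H^2)\le e^{\Lambda-H^2/2}$. Since $\pi(|\mathbf 1_S-p_+|)=\pi_-(S)+\pi_+(S^c)$, Lemma 4.3 bounds $\mathcal R(\mathbf 1_S-p_+)$ as required.

Each $\pi_i$ is invariant under its own OU kernel. Therefore

$$\mathcal R(p_+)=\int\mathbb E\Big[p_+(ax+hm+\sigma\xi)-\sum_ip_i(x)\,p_+(ax+h\mu_i+\sigma\xi)\Big]d\pi(x).$$

Expand around $ax+hm+\sigma\xi$. The linear term vanishes. In the remainder, at cost $e^{-cH^2}$, keep only $U(x)\le H^2$, $|\xi|\le H$ and $\lambda_i(x)\le H^2$. All arguments then lie within $\tilde O(\sqrt\eta)$ of $x$.

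We have $\nabla p_i=p_i(\mu_i-m)$ and $\nabla^2p_i=p_i((\mu_i-m)^{\otimes2}-\nabla m)$. Summing over either group shows that, on $\{U\le2H^2\}$,

$$|\nabla p_+|+\|\nabla^2p_+\|\lesssim\min(p_-,p_+)+e^{-H^2/2}.$$

In particular, the right side changes by at most a factor two over a distance $\tilde O(\sqrt\eta)$. Hence $|\mathcal R(p_+)|\le\tilde O(\eta^2)W+e^{-cH^2}$. As $W\le\pi_-(S)+\pi_+(S^c)$, this proves (23).

For separated mixtures, $V=\mathsf o$ on $\{U\le H^2\}$, so (23) holds with $\mathsf o$ in place of $\tilde O(\eta^2)$.

**An energy bound.** For $0\le\psi\le1$,

$$\iint\pi(dx)P(x,dy)(\psi(x)-\psi(y))^2\ge\frac{c\eta}K\sum_i\operatorname{Var}_{\mathcal N(\mu_i,I)}\psi-e^{-cH^2}.\tag{24}$$

Indeed, if $|x-\mu_i|\le H$ and $|y-ax-h\mu_i|\le\sigma H$, then $P(x,y)$ is at least half of the $i$-th OU kernel. The other pairs have probability at most $e^{-cH^2}$ under the stationary OU chain, and that chain has spectral gap $h$.

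**Truncation.** Let $\eta^{10}\le\delta\le1$, and let $M_k$ be the supremum of $M(t)$ over all $t$ at distance at least $k\delta$ from the medians. Take $k\ge1$ and $t$ at distance at least $(k+1)\delta$ from the medians. Put $\rho=e^{w-t}$.

Let $\Psi$ satisfy $\Psi(0)=\Psi'(0)=0$ and $\Psi''=\mathbf 1_{[e^{-\delta},e^\delta]}$. Then

$$\tfrac12\big(\Psi'(z)-\Psi'(z')\big)^2\le\Psi(z)-\Psi(z')-\Psi'(z')(z-z').$$

Substitute $z=\rho(x)$ and $z'=\rho(y)$, and integrate against $\pi(dx)P(x,dy)$. Since $\rho\pi$ is invariant, the right side becomes

$$\mathcal R\big(\rho\Psi'(\rho)-\Psi(\rho)\big)=\int_{e^{-\delta}}^{e^\delta}z\,\mathcal R(\rho>z)\,dz.$$

By (23), this is at most $\tilde O(\eta^2)\delta M_k+e^{-cH^2}$.

For the left side, apply (24) to $\psi=\Psi'(\rho)/(e^\delta-e^{-\delta})$. If $c_i<t$, then $\psi=0$ with probability at least $1/2$ under component $i$, while $\psi\ge1/4$ on $\{w>t\}$. The case $c_i>t$ is analogous. The left side is therefore at least $c\eta\delta^2M(t)-e^{-cH^2}$, and

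$$M_{k+1}\le\tilde O(\eta/\delta)M_k+e^{-cH^2}.$$

Choose $\delta=\eta\Lambda^C$ so that the coefficient is at most $e^{-1}$. In the separated case, choose $\delta=\eta^{10}$. Since $M_1\le1$, the lemma follows with $\varepsilon=2H\delta$. ∎

### C.2 Proof of Theorem 4.1

Lemma 4.4 gives $\nu(e^{3U/4})\le e^{C\Lambda}$. The density of $\nu$ is at most $\sigma^{-r}$, so $w\le U+\Lambda$. Splitting at $U=H/2$, we obtain

$$\pi(S)\le5e^{-H}\quad\Longrightarrow\quad\int_S(1+\max(w,0))\,d\nu\le e^{-H/4}.\tag{25}$$

Choose $\varepsilon$ with $\eta\le\varepsilon\lesssim\eta$, so large that Lemma 4.6 holds and $|\log(F_-/F_+)|\le\varepsilon$ in Lemma 4.5. For $C_*$ large, $K\varepsilon\le1/10$. Since $\pi(e^w)=1$, Lemma 4.6 and (25) give $\max_ic_i\ge-2\varepsilon$ and $\min_ic_i\le2\varepsilon$.

Suppose that two consecutive medians differ by more than $4\varepsilon$. Take the highest such gap, and let $t$ lie $2\varepsilon$ below its upper end. Then $t\ge-1$. Put the components with $c_i<t$ in the minus group and the others in the plus group. We have

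$$e^{-D^2/8-C\Lambda}\le W\le M(t)\le e^{-H},$$

so $D\ge\Lambda^{C_1}$ and Lemma 4.5 applies.

The function $q$ is harmonic outside $\mathcal C_-\cup\mathcal C_+$. Stationarity of $\nu$ therefore gives

$$\int_{\mathcal C_-}Pq\,d\nu=\int_{\mathcal C_+}P(1-q)\,d\nu.\tag{26}$$

By Lemma 4.6 and $\pi_\mp(\mathcal C_\pm)=\mathsf oW$, each of the sets $\mathcal C_-\cap\{w>t-\varepsilon\}$ and $\mathcal C_+\cap\{w\le t+\varepsilon\}$ has $\pi$-measure at most $2e^{-H}$. The integrands in (26) are at most $e^{C\Lambda}W$. Using (25), we obtain

$$e^{t-\varepsilon}F_-+\mathsf oW\ge e^{t+\varepsilon}(F_+-\mathsf oW).$$

Since $F_+\ge\eta W$ and $t\ge-1$, this gives $F_-/F_+\ge e^{2\varepsilon}-\mathsf o$, a contradiction.

Thus all gaps are at most $4\varepsilon$. It follows that $|w|\le8K\varepsilon$ outside a set of $\pi$-measure at most $2e^{-H}$. By (25),

$$\mathrm{KL}(\nu\|\pi)=\int(we^w-e^w+1)\,d\pi\le CK^2\varepsilon^2+2e^{-H/4}\lesssim\eta^2K^2.\qquad∎$$

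### C.3 Proof of Theorem 4.2

Write $K=3n$ and take $R=\eta^{-3}$, so that $\Lambda\asymp\log(1/\eta)$. Place sites $0=z_1<\dots<z_{2n}$ on the line, with one component at each odd site and two at each even site. The gaps alternate between

$$z_{2j}-z_{2j-1}=D_1=(2\Lambda^{10}/h)^{1/2}\qquad\text{and}\qquad z_{2j+1}-z_{2j}=D_2=\eta^{-2}.$$

This mixture is separated and satisfies [A1]. We show that each short gap pushes mass to the right, and that the long gaps do not undo this.

**The flux ratio at one gap.** Partition the components at a gap of length $D$, with the minus group on the left. Here $\beta>\Lambda^{10}$. Move the origin to the midpoint of the gap. Put $\vartheta=\log2$ for a short gap and $\vartheta=-\log2$ for a long one.

Inside the gap, the nonadjacent sites have relative weight at most $e^{-c/\eta}$. Up to errors of this size, $\ell$ equals $l=\vartheta+Dx$, and the chain is

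$$l_{k+1}=al_k+h\vartheta+\tfrac\beta2\tanh(l_k/2)+s\zeta_k.$$

Let $q_\vartheta(l)$ be the probability that this chain leaves $[-\Lambda^4,\Lambda^4]$ on the right. Synchronous coupling shows that $q_\vartheta(l)$ is nondecreasing in both $l$ and $\vartheta$. Reflection gives $1-q_\vartheta(-l)=q_{-\vartheta}(l)$.

By (18) and the exit estimate in Step 2 of Appendix B.3, $q=q_\vartheta(l)+\mathsf o$ on $Z$. By (16) and (18), $P_-q\le e^{-c\Lambda^4}$ on $Z$, and $q\le e^{-c\Lambda^4}$ on $Z\cap\{\ell<-1\}$.

Let $G(l)=e^{-(l-\vartheta)^2/(2D^2)}$. The separated form of (15) now gives, with a common factor $N\asymp W$,

$$\frac{F_-}N=\int_{-1}^{\Lambda^2}e^{-l/2}G(l)\,q_\vartheta(l)\,dl+\mathsf o,\qquad\frac{F_+}N=\int_{-1}^{\Lambda^2}e^{-l/2}G(-l)\,q_{-\vartheta}(l)\,dl+\mathsf o.$$

At a short gap, $q_\vartheta\ge q_0\ge q_{-\vartheta}$ and $l\,q_0(l)\ge l/2$. Also $G(l)-G(-l)=2\vartheta l/D^2+\tilde O(D^{-4})$ on the range of integration. Since $\int_{-1}^\infty le^{-l/2}dl=2\sqrt e>0$, we obtain

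$$F_-/F_+\ge1+c/D_1^2.$$

At a long gap, the one-step kernels for $\vartheta$ and $-\vartheta$ differ by at most $2h/s$ in total variation. The exit occurs within $\tilde O(1)$ steps, except with probability $\mathsf o$. So $|q_\vartheta-q_{-\vartheta}|\le\eta^2$, and

$$F_-/F_+\ge1-C\eta^2.$$

**Only the adjacent sites carry flux.** Let $z$ be the last site on the left, and let $J=(-\infty,z)$. The set $\mathcal C_-$ contains $[z-1,z+1]$. From $x\in J$, the next step has mean at most $z+1/2$. By (14), $q(y)\le e^{C\Lambda}We^{(y-z)^2/2}$. Hence $P(q\mathbf 1_{J^c})\le e^{-c/\eta}W$ on $J$.

On $J\setminus\mathcal C_-$ we have $U\ge H_0/2$. By Lemma 4.4, an excursion from $\mathcal C_-$ into this set has expected length at most $e^{C\Lambda}$. Therefore $Pq=\mathsf oW$ on $\mathcal C_-\cap J$. The same argument applies on the right.

**Accumulation.** Let $\rho_k$ be the median of $\nu/\pi$ under $\mathcal N(z_k,1)$. Apply Lemma 4.6 with $\varepsilon=\eta^9$. There is an admissible level $t$ within $3K\varepsilon$ on each side of any median. So on the interval of $\mathcal C_\pm$ around $z_k$, we have $w=\log\rho_k+O(\eta^8)$ outside a set of $\pi$-measure at most $5e^{-H}$. Then (25) and (26) give

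$$\rho_{k+1}=\rho_k\,\frac{F_-}{F_+}\,\big(1+O(\eta^8)\big)+\mathsf o.$$

For $j\le\lceil n/2\rceil$, pair the site $k=2j-1$ with $k'=2(j+\lfloor n/2\rfloor)$. At least $n/2$ short gaps lie between them, and $\eta^2\ll D_1^{-2}$. Hence either $\rho_k\le1/2$ or $\rho_{k'}\ge(1+cn/D_1^2)\rho_k$. In both cases $|\rho_k-1|+|\rho_{k'}-1|\ge cn/D_1^2$. By the definition of a median,

$$\int|\nu-\pi|\ge\frac1{2K}\sum_k|\rho_k-1|\ge\frac{cn}{D_1^2}\ge\frac{c\,\eta K}{\Lambda^{10}}.$$

Pinsker's inequality gives the KL bound. ∎

## Appendix D. Auxiliary Lemmas

**Lemma D.1.** *Let $X_1=z+\sigma\xi_0$ and $X_{k+1}=X_k+\varphi(X_k)+\sigma\xi_k$, where $\varphi$ is smooth with bounded derivatives of every positive order. Suppose that $n\sigma^2M^2\le C$. Suppose also that $\|\nabla^j\varphi(X_k)\|$ has $L^p$ norm at most $C\sigma^2M^{j+1}$ for $1\le j\le3$, $p\le12$ and $1\le k<n$. Then, for bounded measurable $u$ and $1\le j\le3$,*

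$$\|\nabla_z^j\,\mathbb Eu(X_n)\|\le C(\sigma\sqrt n)^{-j}\|u(X_n)\|_{L^2}.$$

*Proof.* Replace $z$ by $z+t\mathbf e$, where $\mathbf e$ is a unit vector. In the joint density of the path, substitute $x_k\mapsto x_k+t(1-k/n)\mathbf e$, which leaves $x_n$ fixed. The new expectation is $\mathbb E[u(X_n)e^{S(t)}]$, where

$$S(t)=\sum_{k=0}^{n-1}\Big(\frac{\langle\xi_k,d_k\rangle}\sigma-\frac{|d_k|^2}{2\sigma^2}\Big),\qquad d_k=\frac{t\mathbf e}n+\varphi\big(X_k+t(1-k/n)\mathbf e\big)-\varphi(X_k).$$

The $\varphi$ terms are omitted for $k=0$. At $t=0$ we have $d_k=0$, and its $j$-th derivative has $L^p$ norm at most $C(\sigma\sqrt n)^{1-j}/n$. Burkholder's inequality gives $\|S^{(j)}(0)\|_{L^6}\le C(\sigma\sqrt n)^{-j}$. Differentiate $e^S$ and apply Cauchy–Schwarz. ∎

**Lemma D.2.** *Let $Q$, $\bar Q$ and $\Theta$ be as in Appendix B.*

1. *$Q$ is nondecreasing, $Q(l)+Q(-l)=1$, and $Q(l)=\bar Q(l+\frac\beta2\tanh\frac l2)$.*
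2. *$Q(l)\le e^{(l+1)/5}$ and $\bar Q(l)\le e^{(l+1)/5+\beta/25}$.*
3. *For $1\le j\le3$, $|\bar Q^{(j)}|\le C$ and $|Q^{(j)}|\le C(1+\beta)^j$.*
4. *$0\le\Theta(l)\le Cbe^{-|l|/2}$, $\;|\Theta(l)-\Theta(-l)|\le Cb^2e^{-|l|/2}$, and $\int\Theta\ge cb$.*

*Proof.* On $[1,\infty)$ the drift is at least $\beta/5$, and $s^2\le2\beta$. So $e^{-l_k/5}$ is a supermartingale until the chain leaves this half-line. With probability at least $1-e^{-(l-1)/5}$ it never leaves, and it then tends to $+\infty$. The chain exits every bounded interval, so by symmetry it tends to $+\infty$ or $-\infty$ almost surely. Symmetry, synchronous coupling and the Markov property now give parts 1 and 2.

For $\beta\le1$, the bound on $\bar Q^{(j)}$ is Lemma D.1 with noise level $s$, $M=1$ and $n=\lceil1/\beta\rceil$. For $\beta>1$, differentiate the Gaussian density. The chain rule gives the bound on $Q^{(j)}$.

For part 4, put $p(l)=(1+e^{-l})^{-1}$. Then

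$$\Theta(l)=e^{-l/2}\big[\bar Q(l-\tfrac\beta2+\beta p(l))-\bar Q(l-\tfrac\beta2)\big],$$

$$\Theta(l)-\Theta(-l)=2\cosh\tfrac l2\,\big[Q(l)-p(-l)\bar Q(l-\tfrac\beta2)-p(l)\bar Q(l+\tfrac\beta2)\big].$$

For $\beta\le1$, both upper bounds follow from Taylor's formula. For $\beta>1$, the first implies the second, and only $l<-1$ needs an argument. There the arguments of $\bar Q$ in the first formula are at most $-1-0.23\beta$. On that range $\bar Q'\le\bar Q^{1/2}/s\le e^{-c\beta}$, by Cauchy–Schwarz and part 2. Hence $\Theta(l)\le\beta e^{-c\beta}e^{l/2}$.

It remains to bound $\int\Theta$ from below. If $\beta$ exceeds a large constant $\beta_0$, then $Q(l)\ge1/2$ and $\bar Q(l-\beta/2)\le1/4$ on $[0,1]$, so $\int\Theta\ge c$. If $\beta\le\beta_0$, part 2 provides a constant $l_0$ with $\bar Q(l_0-\beta_0)-\bar Q(\beta_0-l_0)\ge1/2$. On $[-l_0,l_0]$, replace $p(l)$ by $p(-l_0)$ in the formula for $\Theta$ and integrate. This gives $\int\Theta\ge\frac12e^{-l_0/2}p(-l_0)\beta$. ∎
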